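# POPOV'S SUBGRADIENT EXTRAGRADIENT METHOD WITHOUT LIPSCHITZ CONTINUITY: SHARP GROWTH AND HÖLDER THRESHOLDS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what can replace global Lipschitz continuity in the self-adaptive Popov method of Sunthrayuth, Rehman and Kumam, for solvable pseudo-monotone variational inequalities in 2-uniformly convex, uniformly smooth Banach spaces. We first characterize the growth rates of the mapping that guarantee bounded iterates. In particular, growth of order $\|x\|\exp(c\sqrt{\log\|x\|})$ does so if and only if $c^2<8\log(\sqrt2/\mu)$, where $\mu$ is the stepsize parameter. Under such growth, in a finite-dimensional $p$-uniformly smooth space, the method converges for mappings that are locally Hölder with exponent greater than $2-p$, provided that the problem is unconstrained or $p\ge3/2$. This exponent is sharp: for $1<p<2$ we construct a $(2-p)$-Hölder convex gradient on $\ell_p^2$ for which the iterates converge to a point that is not a solution.

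**Keywords.** Popov's method; Variational inequality; Self-adaptive stepsize; Growth condition; Hölder continuity; Banach space.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex set in a real Banach space $E$, let $A$ map $C$ into the dual $E^*$, and write $\langle x,f\rangle=f(x)$. This paper concerns the *variational inequality problem* of finding $z\in C$ with
$$\langle x-z,Az\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
Its solutions form the set $VI(C,A)$.

In Hilbert spaces, the *extragradient method* of Korpelevich [2] uses two values of $A$ and two projections per iteration. Popov [3] saved one value of $A$ by the scheme
$$y_n=P_C(x_n-\lambda Ay_{n-1}),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n).\tag{1.2}$$
Censor, Gibali and Reich [4] showed that the second projection in the extragradient method can be taken onto a half-space, and Malitsky and Semenov [5] did the same for (1.2). All these methods choose $\lambda$ from a Lipschitz constant of $A$.

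Sunthrayuth, Rehman and Kumam [1] carried the method of [5] to Banach spaces. They chose the stepsize by a rule of inner-product type (compare [6]):
$$\lambda_{n+1}=\min\left\{\lambda_n,\ \mu\,\frac{\sqrt2\|x_{n+1}-y_n\|^2+\frac1{\sqrt2}\|y_n-y_{n-1}\|^2}{2\langle x_{n+1}-y_n,Ay_{n-1}-Ay_n\rangle}\right\}.\tag{1.3}$$
Their theorem assumes that $A$ is Lipschitz continuous on all of $E$. The rule, however, makes sense for any mapping, and in [1, Examples 4.3 and 4.4] it is applied on boxes to a cubic and a rational one. This suggests the following question.

*What does the method, left unchanged, need in place of global Lipschitz continuity?*

Earlier work treats non-Lipschitz mappings by designing the method for them. Line searches handle continuous mappings in Euclidean spaces [7], have been extended to Banach spaces [8], and handle locally Lipschitz mappings in [9]. Malitsky [10] and Ou, Themelis and Latafat [11] avoid line searches for locally Lipschitz monotone mappings by using other iterations. Vankov, Nedić and Sankar [12] and Chu, Liu and Huang [13] cap the stepsize in terms of the norm of the mapping. We know of no corresponding result for (1.3).

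We find two sharp thresholds for solvable pseudo-monotone problems.

- **Growth at infinity.** The bound $\|Ax\|=O(\|x\|G(\|x\|))$ guarantees bounded iterates if and only if no sequence $R_k\uparrow\infty$ satisfies $R_{k+1}=O\big((\mu/\sqrt2)^kG(R_k)R_k\big)$. When such a sequence exists, *every* unconstrained problem with at least this growth produces divergence from distant starting points. The criterion is the same in all the spaces considered in [1].
- **Regularity at small scales.** Here the geometry matters. Suppose that the growth is admissible and that $E$ is finite-dimensional and $p$-uniformly smooth. Then a local modulus of continuity $o(t^{2-p})$ gives convergence if $C=E$ or $p\ge3/2$. In particular, continuity suffices in Euclidean spaces. In $\ell_p^2$ with $1<p<2$, the modulus $O(t^{2-p})$ does not suffice.

Two devices in the proofs are borrowed. Errors are summed over the iterations at which the stepsize decreases, as in [13], and a small residual is extracted from those iterations, as in the analysis of Armijo searches [7].

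Section 2 collects the tools, Section 3 contains the theorems, and Section 4 makes the thresholds explicit in examples.

## 2. PRELIMINARIES

Throughout, $E\neq\{0\}$ is 2-uniformly convex and uniformly smooth. The normalized duality mapping $J:E\to E^*$ is then a bijection with $\|Jx\|=\|x\|$, uniformly continuous on bounded sets. The function $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ satisfies
$$\phi(x,y)\ge(\|x\|-\|y\|)^2,\qquad \phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle,\tag{2.1}$$
$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle.\tag{2.2}$$
We write $\Pi_Cy$ for the minimizer of $\phi(\cdot,y)$ on $C$, and put $N_C(z)=\{f\in E^*:\langle x-z,f\rangle\le0,\ \forall x\in C\}$.

**Lemma 2.1.** [14] *For $z\in C$ and $f\in E^*$, we have $z=\Pi_CJ^{-1}f$ if and only if $f-Jz\in N_C(z)$.*

**Lemma 2.2.** [15] *There is $\delta\ge1$ with $\|x-y\|^2\le\delta\phi(x,y)$ for all $x,y\in E$. Hence also $\|x-y\|^2\le\delta\langle x-y,Jx-Jy\rangle$.*

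The space $E$ is *$p$-uniformly smooth*, $1<p\le2$, if its modulus of smoothness is $O(t^p)$. Equivalently, $E^*$ is $q$-uniformly convex, where $q=p/(p-1)$. The Xu–Roach inequality in $E^*$ gives the next lemma.

**Lemma 2.3.** [16] *If $E$ is $p$-uniformly smooth, then on each bounded set there is $K$ such that*
$$\|Jx-Jy\|^q\le K\langle x-y,Jx-Jy\rangle,\qquad\|Jx-Jy\|\le K\|x-y\|^{p-1}.$$

**Definition 2.4.** A mapping $A:C\to E^*$ is *monotone* if $\langle y-x,Ay-Ax\rangle\ge0$ for all $x,y\in C$. It is *pseudo-monotone* if $\langle y-x,Ax\rangle\ge0$ implies $\langle y-x,Ay\rangle\ge0$.

**Definition 2.5.** Let $a>0$, let $G:[0,\infty)\to[1,\infty)$ be nondecreasing, and put $\Gamma(t)=\log G(e^t)$. We call $G$ *$a$-explosive* if there are $B\in\mathbb R$ and a strictly increasing sequence $t_k\to\infty$ such that
$$t_{k+1}-t_k\le\Gamma(t_k)-ak+B,\quad\forall k\ge0.\tag{2.3}$$

With $R_k=e^{t_k}$, this reads $R_{k+1}\le e^{B-ak}G(R_k)R_k$. Bounded functions are not explosive. The next lemma shows that the loss $a$ per step may be reduced on short steps without changing the notion.

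**Lemma 2.6.** *Let $0<b\le a$ and $K>0$. Let $s_0\le s_1\le\cdots$ tend to infinity, and put $\gamma_j=s_{j+1}-s_j$. Suppose that numbers $w_j\in[b,a]$ and their sums $h_j=\sum_{i<j}w_i$ satisfy*
$$w_j\ge a-Ke^{-\gamma_j},\qquad\gamma_j\le\Gamma(s_j+K)-h_j+K,\quad\forall j\ge0.$$
*Then $G$ is $a$-explosive.*

*Proof.* Give the possibly empty interval $I_j=[s_j,s_{j+1})$ the weight $w_j$. Choose $D\geq1$ so large that $K\sum_{i\ge1}e^{-iD}\le b/2$, and that every family of these intervals of total length at least $D/2$ has weight at least $a-b/2$. The latter is possible because such a family contains either one long interval or many intervals.

Put $t_0=s_0$. Given $t_k$, define $j_k$ by $t_k\in I_{j_k}$, and put $t_{k+1}=t_k+\gamma_{j_k}+D$. Then
$$t_{k+1}-s_{j_k+1}=(t_k-s_{j_k})+D,\tag{2.4}$$
so $j_{k+1}>j_k$. For $k\geq1$, let $W_k$ be the total weight of the $I_j$ with $j_{k-1}<j\le j_k$. There are two kinds of indices $k$.

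If $j_k>j_{k-1}+1$, this family has at least two members and, by (2.4), total length at least $D$. Removing a shortest member leaves length at least $D/2$. Hence $W_k\ge a+b/2$.

The remaining indices, with $j_k=j_{k-1}+1$, form maximal runs of consecutive integers. At the $i$-th index of a run, (2.4) gives $\gamma_{j_k}>t_k-s_{j_k}\ge iD$, so $W_k\ge a-Ke^{-iD}$. The total deficit of a run is therefore at most $b/2$.

Every run, except possibly the first, is preceded by an index of the first kind. Thus $W_1+\cdots+W_k\ge ak-b/2$, and so $h_{j_k}\ge ak-2a$. It follows that
$$t_{k+1}-t_k=\gamma_{j_k}+D\le\Gamma(t_k+K)-ak+K+D+2a.$$
The sequence $\{t_k+K\}$ satisfies (2.3). ∎

## 3. MAIN RESULTS

Fix $\mu\in(0,(\sqrt2-1)/\delta)$ and put
$$\rho=\mu/\sqrt2,\qquad a=\log(1/\rho).$$
From now on, "explosive" means $a$-explosive. The positive results use the following assumptions.

- **(A1)** The mapping $A:C\to E^*$ is pseudo-monotone, and $VI(C,A)\ne\emptyset$.
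- **(A2)** There are $\kappa>0$ and a nondecreasing, non-explosive $G$ such that $\|Ax\|\le\kappa(1+\|x\|)G(\|x\|)$ on $C$.

---

**Algorithm 1** (the method of [1], without its stopping test)

**Step 0:** Choose $x_0,y_0\in C$ and $\lambda_0,\lambda_1>0$.

**Step 1:** Put $x_1=\Pi_CJ^{-1}(Jx_0-\lambda_0Ay_0)$, $y_1=\Pi_CJ^{-1}(Jx_1-\lambda_1Ay_0)$ and $n=1$.

**Step 2:** Put $x_{n+1}=\Pi_{T_n}J^{-1}(Jx_n-\lambda_nAy_n)$, where
$$T_n=\{x\in E:\langle x-y_n,Jx_n-\lambda_nAy_{n-1}-Jy_n\rangle\le0\}.$$

**Step 3:** Define $\lambda_{n+1}$ by (1.3) if its denominator is positive, and by $\lambda_{n+1}=\lambda_n$ otherwise. Put $y_{n+1}=\Pi_CJ^{-1}(Jx_{n+1}-\lambda_{n+1}Ay_n)$, increase $n$, and return to Step 2.

---

We abbreviate
$$u_n=x_{n+1}-y_n,\qquad d_n=y_n-y_{n-1},\qquad\Delta_n=Ay_{n-1}-Ay_n,$$
$$P_n=\lambda_n\langle u_n,\Delta_n\rangle,\qquad r_n=\lambda_{n+1}/\lambda_n,\qquad g_n=(Jx_n-Jx_{n+1})/\lambda_n.$$
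When $P_n>0$, the stepsize rule becomes
$$r_n=\min\left\{1,\ \rho\,\frac{2\|u_n\|^2+\|d_n\|^2}{2P_n}\right\}.\tag{3.1}$$
Part (i) of the next lemma shows that $g_n$ is a residual of (1.1) at $y_n$.

**Lemma 3.1.** *For any mapping $A$ and all $n\ge1$:*

*(i) $g_n-Ay_n\in N_C(y_n)$.*

*(ii) $\|u_n\|^2/\delta\le\langle u_n,Jx_{n+1}-Jy_n\rangle\le P_n\le\delta\lambda_n^2\|\Delta_n\|^2$. If $C=E$, then $Jx_{n+1}-Jy_n=\lambda_n\Delta_n$.*

*(iii) $\|d_{n+1}\|\le\delta(2\|x_{n+1}\|+\|x_n\|+\|y_n\|)$.*

*(iv) $\phi(y_{n-1},y_n)\le\phi(y_{n-1},x_n)+2\lambda_n\|d_n\|\|Ay_{n-1}\|$.*

*Proof.* Put
$$c_n=Jx_n-\lambda_nAy_{n-1}-Jy_n,\qquad c_n'=Jx_n-\lambda_nAy_n-Jx_{n+1}.$$
By Lemma 2.1, $c_n\in N_C(y_n)$, so that $C\subset T_n$, and $c_n'\in N_{T_n}(x_{n+1})$. Testing the latter with the points $y_n$ and $y_n+2u_n$ of $T_n$ gives $\langle u_n,c_n'\rangle=0$. Hence $c_n'\in N_C(y_n)$, which is (i).

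Next, $c_n'-c_n=\lambda_n\Delta_n-(Jx_{n+1}-Jy_n)$, and both normals vanish if $C=E$. Pairing with $u_n$ and using $\langle u_n,c_n\rangle\le0$ gives the middle inequality of (ii). The first is Lemma 2.2. Together they give $\|u_n\|\le\delta\lambda_n\|\Delta_n\|$, and hence the last.

For (iii), we have $\langle d_{n+1},c_{n+1}-r_nc_n'\rangle\ge0$, that is,
$$\langle d_{n+1},Jy_{n+1}-Jy_n\rangle\le\langle d_{n+1},(1+r_n)Jx_{n+1}-r_nJx_n-Jy_n\rangle.$$
Apply Lemma 2.2 and $r_n\le1$.

Finally, (2.2) gives
$$\phi(y_{n-1},x_n)=\phi(y_{n-1},y_n)+\phi(y_n,x_n)+2\langle d_n,\lambda_nAy_{n-1}+c_n\rangle.$$
Since $\langle d_n,c_n\rangle\ge0$, (iv) follows. ∎

The range of $\mu$ allows us to fix $\rho'>\rho$ with $\eta:=1/\delta-(2+\sqrt2)\rho'>0$. We call $n\geq1$ a *drop* if $r_n<\rho/\rho'$. The next lemma is a variant of [1, Lemma 3.3].

**Lemma 3.2.** *Assume (A1). For $z\in VI(C,A)$, put $\mathcal A_n=\phi(z,x_n)+\sqrt2\rho'\|u_{n-1}\|^2$. Then, for $n\geq1$,*
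$$\mathcal A_{n+1}\le\mathcal A_n-\eta\big(\|u_n\|^2+\|y_n-x_n\|^2\big)+\varepsilon_n,$$
*where $\varepsilon_n=2P_n$ if $n$ is a drop, and $\varepsilon_n=0$ otherwise.*

*Proof.* Pseudo-monotonicity and Lemma 3.1(i) give $\langle y_n-z,g_n\rangle\ge0$. Also $\langle u_n,g_n\rangle=\langle u_n,Ay_n\rangle$. By (2.2),
$$\phi(z,x_n)\ge\phi(z,x_{n+1})+\phi(x_{n+1},x_n)+2\lambda_n\langle u_n,Ay_n\rangle,$$
$$\phi(x_{n+1},x_n)\ge\phi(x_{n+1},y_n)+\phi(y_n,x_n)-2\lambda_n\langle u_n,Ay_{n-1}\rangle.$$
Hence
$$\phi(z,x_{n+1})\le\phi(z,x_n)-\delta^{-1}\big(\|u_n\|^2+\|y_n-x_n\|^2\big)+2P_n.$$
This proves the claim at a drop. Otherwise, (3.1) and $d_n=(y_n-x_n)+u_{n-1}$ give
$$2P_n\le\rho'\big(2\|u_n\|^2+\|d_n\|^2\big)\le\rho'\big(2\|u_n\|^2+(2+\sqrt2)\|y_n-x_n\|^2+\sqrt2\|u_{n-1}\|^2\big),$$
and the claim follows again. ∎

Our first theorem assumes no continuity.

**Theorem 3.3.** *Assume (A1) and (A2). For all initial data, $\{x_n\}$ and $\{y_n\}$ are bounded,*
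$$\sum_n\big(\|x_{n+1}-y_n\|^2+\|y_n-x_n\|^2\big)<\infty,$$
*and $\lim_n\phi(z,x_n)$ exists for every $z\in VI(C,A)$.*

*Proof.* Fix $z\in VI(C,A)$. We first show that $\{\mathcal A_n\}$ is bounded. By Lemma 3.2, we may assume that there are infinitely many drops $n_0<n_1<\cdots$. Put
$$S_j=\max\Big\{1,\|z\|,\|y_1\|,\max_{1\le n\le n_j}\sqrt{\mathcal A_n}\Big\},\qquad Q_j=\sqrt{P_{n_j}}/S_j>0,$$
and let $s_j=\log S_j$ and $\gamma_j=s_{j+1}-s_j$. Lemma 3.2 gives
$$e^{2\gamma_j}\le1+2Q_j^2.\tag{3.2}$$

Below, $K$ denotes constants independent of $j$. Write $n=n_j$. By (2.1), $\|x_k\|$ and $\|y_{k-1}\|$ are at most $KS_j$ for $1\le k\le n$. By Lemma 3.1(iii), so is $\|y_n\|$. Therefore (A2) and Lemma 3.1(ii) yield
$$Q_j\le K\lambda_{n_j}G(KS_j).\tag{3.3}$$
Lemma 3.1(ii) and (2.1) also give $P_n\ge(\|x_{n+1}\|-\|y_n\|)^2$. Thus $\|u_n\|\le\sqrt{P_n}+2\|y_n\|$, and (3.1) implies
$$r_{n_j}\le\rho(1+K/Q_j)^2.\tag{3.4}$$

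Put $w_j=\min\{a,\log(1/r_{n_j})\}$, $h_j=\sum_{i<j}w_i$ and $b=\log(\rho'/\rho)$. Then $b\le w_j\le a$, and
$$w_j\ge a-Ke^{-\gamma_j}.\tag{3.5}$$
Indeed, if $Q_j\ge1$, this follows from (3.4) and $e^{\gamma_j}\le\sqrt3Q_j$. If $Q_j<1$, then $e^{\gamma_j}\le\sqrt3$, and any $K\ge\sqrt3a$ works.

Since $\lambda_{n_j}\le\lambda_1e^{-h_j}$, (3.3) provides a constant $K_0$ with
$$Q_j\le K_0\exp\big(\Gamma(s_j+K_0)-h_j\big).\tag{3.6}$$

Suppose that $s_j\to\infty$, and put $v_j=\Gamma(s_j+K_0+1)-h_j$. For all $i\ge j$ with $s_i\le s_j+1$, (3.2) and (3.6) give
$$\gamma_i\le Q_i^2\le K_0^2e^{2v_j-2(i-j)b}.$$
These $\gamma_i$ add up to more than $1$, so $\{v_j\}$ is bounded below. Using (3.2) and (3.6) again, we obtain
$$\gamma_j\le\tfrac12\log\big(1+2K_0^2e^{2v_j}\big)\le v_j+K.$$
Together with (3.5), this verifies the hypotheses of Lemma 2.6. So $G$ is explosive, contrary to (A2).

Thus $\{\mathcal A_n\}$ is bounded, and so are $\{x_n\}$, $\{y_n\}$ and $\{Ay_n\}$. The stepsizes at the drops decrease geometrically, so Lemma 3.1(ii) gives $\sum_n\varepsilon_n<\infty$. By Lemma 3.2, the series in the statement converges and $\{\mathcal A_n\}$ has a limit. Since $u_n\to0$, so does $\{\phi(z,x_n)\}$. ∎

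**Theorem 3.4.** *Assume (A1), (A2) and one of the following conditions.*

*(C1) $A$ is Lipschitz continuous on bounded subsets of $C$.*

*(C2) $E$ is $p$-uniformly smooth with $1<p\le2$, and either $C=E$ or $p\ge3/2$. On each bounded subset of $C$, $\|Ax-Ay\|=o(\|x-y\|^{2-p})$ uniformly as $\|x-y\|\to0$.*

*Then $\liminf_n\|g_n\|=0$. If $\dim E<\infty$, then $\{x_n\}$ converges to a point of $VI(C,A)$.*

*In any dimension, (C1) implies $g_n\to0$. If, in addition, $A$ is monotone and $J$ is weakly sequentially continuous, then $\{x_n\}$ converges weakly to a point of $VI(C,A)$.*

*Proof.* By Theorem 3.3, the iterates are bounded, and $u_n$, $d_n$ and $x_{n+1}-x_n$ tend to zero. If $\inf_n\lambda_n>0$, uniform continuity of $J$ gives $g_n\to0$. This is the case under (C1): if $L>0$ is a Lipschitz constant on $\{y_n\}$, then (1.3) gives $\lambda_{n+1}\ge\min\{\lambda_n,\mu/L\}$.

Now assume (C2) and $\lambda_n\to0$. The set $\mathcal N=\{n\geq1:r_n<1\}$ is infinite. Put $m_n=\max\{\|u_n\|,\|d_n\|\}$. For $n\in\mathcal N$,
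$$\rho m_n^2\le2\lambda_{n+1}\langle u_n,\Delta_n\rangle=\lambda_{n+1}\,o(m_n^{3-p}).$$
Hence $m_n^{p-1}=o(\lambda_{n+1})$, and Lemma 2.3 yields
$$\|u_n\|+\|Jx_{n+1}-Jy_n\|+\|Jy_n-Jy_{n-1}\|=o(\lambda_{n+1}),\quad n\in\mathcal N.\tag{3.7}$$

We claim that
$$\|Jx_{n+1}-Jy_n\|=o(\lambda_{n+1})\tag{3.8}$$
also holds for $n\notin\mathcal N$, where $\lambda_{n+1}=\lambda_n$. If $C=E$, the left side is $\lambda_n\|\Delta_n\|$, and $\Delta_n\to0$.

Let $p\ge3/2$ instead. For all $n$,
$$\phi(y_n,x_{n+1})\le2\langle u_n,Jx_{n+1}-Jy_n\rangle=O(\lambda_{n+1}^2),$$
by (3.7) on $\mathcal N$ and by Lemma 3.1(ii) off $\mathcal N$. Lemma 3.1(iv) now gives $\|d_n\|^2=O(\lambda_n^2+\lambda_n\|d_n\|)$, so $\|d_n\|=O(\lambda_n)$. By Lemmas 2.3 and 3.1(ii),
$$\|Jx_{n+1}-Jy_n\|^q=O\big(\lambda_n^2\|\Delta_n\|^2\big)=o\big(\lambda_n^{6-2p}\big).$$
Since $6-2p-q=(2p-3)(2-p)/(p-1)\ge0$, this proves (3.8).

For $n\in\mathcal N$, we conclude from (3.7) and (3.8) that
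$$\lambda_n\|g_n\|\le\|Jx_n-Jy_{n-1}\|+\|Jy_{n-1}-Jy_n\|+\|Jy_n-Jx_{n+1}\|=o(\lambda_n).$$
Thus $\liminf_n\|g_n\|=0$ in every case.

By Lemma 3.1(i),
$$\langle x-y_n,Ay_n\rangle\ge\langle x-y_n,g_n\rangle,\quad\forall x\in C.\tag{3.9}$$
If $\dim E<\infty$, take a subsequence along which $g_n\to0$ and $y_n\to z$. Then $z\in VI(C,A)$ by (3.9) and continuity. The convergent sequence $\{\phi(z,x_n)\}$ has a subsequence tending to zero, so $x_n\to z$.

Finally, assume (C1), and let $A$ be monotone and $J$ weakly sequentially continuous. By (3.9), each weak cluster point $z$ of $\{x_n\}$ lies in $C$ and satisfies $\langle x-z,Ax\rangle\ge0$ on $C$. Letting $x\to z$ along segments shows that $z\in VI(C,A)$. For two such points $z,z'$, the sequence $\phi(z,x_n)-\phi(z',x_n)$ converges. Hence so does $\langle z-z',Jx_n\rangle$, which gives $\langle z-z',Jz-Jz'\rangle=0$ and $z=z'$. ∎

**Remark 3.5.** In infinite dimensions we claim weak convergence only for monotone $A$. We do not use [1, Lemma 3.4]. Its proof for pseudo-monotone $A$ needs $\varepsilon_k/\|Ay_{n_k}\|\to0$, in the notation used there, and this is not verified.

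The next theorem is the converse of Theorem 3.3. It requires neither monotonicity nor continuity.

**Theorem 3.6.** *Let $C=E$, let $G$ be explosive, and suppose that for some $\kappa>0$,*
$$\|Ax\|\ge\kappa\|x\|G(\kappa\|x\|)\quad\text{whenever }\|x\|\text{ is large}.$$
*For any $\lambda_0,\lambda_1>0$, there is $R$ such that $\|y_0\|\ge\max\{R,\|x_0\|\}$ implies $\|x_n\|\to\infty$.*

*Proof.* Put $Y_n=\|y_n\|$ and $M_n=\lambda_n\|Ay_n\|/Y_n$. Since $C=E$,
$$Jx_{n+1}=Jx_n-\lambda_nAy_n,\qquad Jy_{n+1}=Jx_n-(\lambda_n+\lambda_{n+1})Ay_n.$$
If $\|x_n\|\le2Y_n$ and $M_n\ge6$, it follows that
$$\min\{Y_{n+1},\|x_{n+1}\|\}\ge(M_n-2)Y_n\ge\tfrac12M_nY_n,\qquad\|x_{n+1}\|\le2Y_{n+1}.\tag{3.10}$$
If also $n\ge1$, then $P_n\le\|u_n\|(\|x_{n+1}\|+Y_n)$ by Lemma 3.1(ii). So (3.1) gives
$$r_n\ge\rho\,\frac{\|x_{n+1}\|-Y_n}{\|x_{n+1}\|+Y_n}\ge\rho\,\frac{M_n-3}{M_n-1}\ge\rho e^{-4/M_n}.\tag{3.11}$$

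Take $\{t_k\}$ and $B$ from (2.3). Put $\lambda_*=e^{-1}\min\{\lambda_0,\lambda_1\}$ and $B'=B-\log(\kappa\lambda_*)$. Define $k_n$ and $\theta_n$ by
$$\log(\kappa Y_n)=t_{k_n}+\theta_n,\qquad0\le\theta_n<t_{k_n+1}-t_{k_n}.$$
Choose $R$ so large that the growth hypothesis holds for $\|x\|\geq R$, and that $Y_0\geq R$ forces
$$ak_0-B'\ge2,\qquad e^{B'}\sum_{m\ge k_0}e^{-am}\sum_{i\ge0}e^{-i}\le\tfrac14.\tag{3.12}$$

We prove by induction that
$$\|x_n\|\le2Y_n,\qquad Y_n\geq Y_0,\qquad\lambda_n\ge\lambda_*\rho^n,\qquad k_n-n\ge k_0.$$
These hold for $n=0$. Suppose that they hold up to $n$. By (2.3),
$$\log M_n\ge t_{k_n+1}-t_{k_n}+a(k_n-n)-B'\ge2.\tag{3.13}$$
Hence (3.10) applies, and $\log(\kappa Y_{n+1})\ge t_{k_n+1}+\theta_n+1$. Thus either $k_{n+1}-(n+1)>k_n-n$, or these two integers are equal and $\theta_{n+1}\ge\theta_n+1$.

The same alternative holds at all earlier indices, and (3.13) gives $1/M_i\le e^{B'-a(k_i-i)-\theta_i}$ for $i\le n$. Therefore $\sum_{i\le n}1/M_i\le1/4$ by (3.12). Now (3.11) yields $\lambda_{n+1}\ge e^{-1}\lambda_1\rho^n\geq\lambda_*\rho^{n+1}$, which completes the induction.

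By (3.10), $\|x_{n+1}\|\ge3^{n+1}Y_0$ for all $n$. ∎

We now show that $o$ cannot be replaced by $O$ in (C2). The rule (1.3) measures displacements in $E$, while the iteration moves in $E^*$. Near a coordinate axis of $\ell_p^2$, a steady drift in $E^*$ is almost invisible in $E$. A small oscillation in the other coordinate can then drive the stepsize to zero before the drift crosses the axis.

**Theorem 3.7.** *Let $1<p<2$ and $C=E=\ell_p^2$. For every admissible $\mu$, there is a bounded, $(2-p)$-Hölder continuous mapping $A$ with the following properties. It is the gradient of a convex function with a unique minimizer. For suitable initial data, Algorithm 1 converges to a point $\bar x$ with $\|A\bar x\|=1$.*

*Proof.* Here $q>2$, and we write $F=J^{-1}$. For $\zeta>0$ and $\xi\ge0$,
$$F(\zeta,\xi)=(\zeta^q+\xi^q)^{2/q-1}(\zeta^{q-1},\xi^{q-1}).$$
As $(\zeta,\xi)\to(1,0)$, it follows that
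$$F(\zeta,\xi)=\big(\zeta+O(\xi^q),\ \xi^{q-1}(1+o(1))\big),\qquad\partial_\zeta F(\zeta,\xi)=(1,0)+o(1).\tag{3.14}$$
We construct an orbit with $\lambda_{n+1}=r\lambda_n$, and then define $A$ by interpolation.

*Step 1: a model recursion.* For $r\in(\rho,1)$, put $\sigma=r^{q-1}$, $\tau=\sqrt{2(r/\rho-1)}$ and
$$\Phi(V,W)=\frac1\tau\left\|\left(\frac{1+r}{\sigma}V+\frac r{\sigma^2}W,\ 1-\sigma\right)\right\|_p-\frac r\sigma V.$$
Since $1/\rho>2+\sqrt2$, we have $\tau\to\tau_1>2$ as $r\to1$. Consequently,
$$\chi:=\frac{(1+r)/\sigma+r/\sigma^2}{\tau(1+r/\sigma)}\longrightarrow\frac3{2\tau_1}\in(0,1).$$
When $\chi<1$, the equation $\Phi(V_*,V_*)=V_*$ has a solution $V_*>0$. At $(V_*,V_*)$,
$$\partial_V\Phi=\frac{(1+r)\chi^{p-1}}{\tau\sigma}-\frac r\sigma,\qquad\partial_W\Phi=\frac{r\chi^{p-1}}{\tau\sigma^2}.$$
As $r\to1$, the sum of their absolute values tends to $1-(3/(2\tau_1))^{p-1}/\tau_1<1$.

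Fix $r$ so close to $1$ that $\chi$ and this sum are less than $1$. There is then $k<1$ such that, for all small $\varepsilon>0$,
$$|\Phi(V,W)-V_*|\le k\varepsilon\quad\text{whenever }V,W\in I:=[V_*-\varepsilon,V_*+\varepsilon].\tag{3.15}$$

*Step 2: the orbit.* For small $\xi_0>0$, put $\xi_n=\xi_0r^n$ for $n\geq-1$, and $\lambda_n=\xi_n-\xi_{n+1}$ for $n\geq0$. Let $V_{-1}=V_0=V_*$; the numbers $V_1,V_2,\ldots\in I$ will be chosen below. Put
$$v_n=(-1)^nV_n\xi_n^{q-1},\qquad\zeta_0=1,\qquad\zeta_{n+1}=\zeta_n-v_n.$$
For $n\ge0$, define
$$x_n=F(\zeta_n,\xi_n),\qquad y_n=F(\zeta_n-rv_{n-1},\xi_{n+1}),\qquad f_n=(v_n/\lambda_n,1).$$
Then
$$Jx_{n+1}=Jx_n-\lambda_nf_n,\qquad Jy_{n+1}=Jx_{n+1}-\lambda_{n+1}f_n.$$
These are the updates of Algorithm 1 if $Ay_n=f_n$. We must arrange that the rule (3.1) returns the ratio $r$.

In what follows, $o(1)$ refers to $\xi_0\to0$, uniformly in $n$ and in the choices $V_i\in I$. For $n\ge1$, we have $Jx_{n+1}-Jy_n=(rv_{n-1}-v_n,0)$. By (3.14), both $\|u_n\|^2$ and $P_n$ equal
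$$\xi_n^{2q-2}\Big(V_n+\frac r\sigma V_{n-1}\Big)^2(1+o(1)).$$
The first coordinate of $Jy_n-Jy_{n-1}$ is $-(1+r)v_{n-1}+rv_{n-2}$. Hence (3.14) also gives
$$\|d_n\|=\xi_n^{q-1}\left\|\left(\frac{1+r}\sigma V_{n-1}+\frac r{\sigma^2}V_{n-2},\ 1-\sigma\right)\right\|_p(1+o(1)).$$
The second entry of the minimum in (3.1) is therefore
$$\rho\left(1+\frac{\tau^2}2\left(\frac{\Phi(V_{n-1},V_{n-2})+\frac r\sigma V_{n-1}}{V_n+\frac r\sigma V_{n-1}}\right)^2\right)+o(1).$$

Recall that $\rho(1+\tau^2/2)=r$. Once $\xi_0$ is small in terms of $\varepsilon$, (3.15) shows that this entry exceeds $r$ for $V_n=V_*-\varepsilon$ and is less than $r$ for $V_n=V_*+\varepsilon$. It depends continuously on $V_n$. We can thus choose $V_n\in I$ successively so that it equals $r$.

*Step 3: the mapping.* Let $\zeta_\infty=\lim_n\zeta_n$, so that $\zeta_n-\zeta_\infty=\sum_{i\ge n}v_i$. Denote the first coordinates of $y_n$ and $f_n$ by $\alpha_n$ and $\beta_n$. By (3.14),
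$$\alpha_n-\zeta_\infty=(-1)^n\xi_n^{q-1}\left(\frac{V_*}{1+\sigma}+\frac{rV_*}\sigma+O(\varepsilon)+o(1)\right),\qquad\beta_n=(-1)^n\xi_n^{q-2}\,\frac{V_*+O(\varepsilon)}{1-r}.$$
Choose $\varepsilon$ small, and then $\xi_0$ small. Both sequences then alternate in sign. In each, the ratio of the terms with indices $n+2$ and $n$ stays in a compact subinterval of $(0,1)$.

Define $\psi:\mathbb R\to\mathbb R$ by $\psi(\alpha_n)=\beta_n$ and $\psi(\zeta_\infty)=0$. Let it be affine between $\alpha_n$ and $\alpha_{n+2}$, and constant on each side of $[\alpha_1,\alpha_0]$. Then $\psi$ is continuous and nondecreasing, and it vanishes only at $\zeta_\infty$.

Between $\alpha_n$ and $\alpha_{n+2}$, its slope is $O(1/\xi_n)$, while $|t-\zeta_\infty|$ is comparable to $\xi_n^{q-1}$. Thus $\psi'(t)=O(|t-\zeta_\infty|^{1-p})$ almost everywhere, and $\psi$ is $(2-p)$-Hölder continuous. Put
$$A(s,t)=\big(\psi(s),\ \max\{-1,\min\{1,1+t\}\}\big).$$
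This is the bounded, $(2-p)$-Hölder gradient of a convex function, and its only zero is $(\zeta_\infty,-1)$.

The second coordinate of $y_n$ is positive, so $Ay_n=f_n$. Hence our orbit is the one generated by Algorithm 1 from $x_0,y_0,\lambda_0,\lambda_1$. It converges to $\bar x=(\zeta_\infty,0)$, where $A\bar x=(0,1)$. ∎

## 4. EXAMPLES

**Example 4.1.** The function $G_c(R)=\exp\big(c\sqrt{\log\max\{1,R\}}\big)$, $c\geq0$, is explosive if and only if
$$c^2\ge8a=8\log(\sqrt2/\mu).$$

If $c^2\ge8a$, take $t_k=ak^2/2$. Then $\Gamma(t_k)\ge2ak$, so (2.3) holds with $B=a/2$.

Conversely, suppose that (2.3) holds and $c^2<8a$. For large $k$,
$$0<t_{k+1}-t_k\le c\sqrt{t_k}-(ak-B)\le\frac{c^2t_k}{4(ak-B)}.$$
Therefore $t_k=O(k^{c^2/(4a)})=o(k^2)$. But then $c\sqrt{t_k}-ak+B\to-\infty$, a contradiction.

For the value $\mu=0.33$ used in [1], the critical constant is $c\approx3.41$. For every admissible $\mu$, growth of order $\|x\|(\log\|x\|)^m$ satisfies (A2). In contrast, if $C=E$ and $\|Ax\|\ge\|x\|^{1+\varepsilon}$ for large $\|x\|$, then the method diverges from all sufficiently distant points $x_0=y_0$. This includes $Ax=x^3$ on $\mathbb R$.

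**Example 4.2.** Let $G$ be explosive and let $v\in E$ be a unit vector. On $C=E$, put
$$Ax=\psi(\langle x,Jv\rangle)Jv,\qquad\psi(t)=\int_0^tG(|s|)\,ds.$$
This mapping is monotone and Lipschitz continuous on bounded sets. It satisfies $A0=0$ and $\|Ax\|\le\|x\|G(\|x\|)$.

An orbit that starts on $\mathbb Rv$ stays there and coincides with an orbit of the method for $\psi$ on $\mathbb R$. Since $|\psi(t)|\ge\frac12|t|G(|t|/2)$, Theorem 3.6 provides divergent orbits. Thus, in each space $E$ under consideration, a growth bound $G$ guarantees bounded iterates for all problems satisfying (A1) exactly when $G$ is not explosive.

**Example 4.3.** Let $E=\ell_p^m$ with $1<p<2$ and $2\le m<\infty$, and let $0<\theta\le1$. Consider all unconstrained problems satisfying (A1) and (A2) whose mapping is $\theta$-Hölder on bounded sets. The method converges to a solution on all of them, from all initial data, if and only if
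$$\theta>2-p.$$
Sufficiency is Theorem 3.4. Necessity follows by placing the example of Theorem 3.7 in the first two coordinates. If $p\ge3/2$, the same equivalence holds with arbitrary closed convex constraints.

In the example of Theorem 3.7, $\|x_{n+1}-x_n\|\to0$ geometrically. The stopping test used in the experiments of [1] therefore accepts a point at which the residual is at least $1$.

## 5. CONCLUSION

The Lipschitz assumption of [1] controls both growth and local regularity, and the method tolerates a limited relaxation of each. The admissible growth is characterized exactly and depends only on $\mu$. In finite-dimensional $\ell_p$ spaces with $1<p<2$, the critical Hölder exponent is $2-p$, for unconstrained problems and, when $p\ge3/2$, for all feasible sets. We have not determined the critical exponent for constrained problems with $p<3/2$. We also leave open whether (C2) gives weak convergence of the whole sequence in infinite dimensions.

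## REFERENCES

[1] P. Sunthrayuth, H. ur Rehman, P. Kumam, A modified Popov's subgradient extragradient method for variational inequalities in Banach spaces, J. Nonlinear Funct. Anal. (2021).

[2] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Matecon 12 (1976), 747–756.

[3] L.D. Popov, A modification of the Arrow–Hurwicz method for searching for saddle points, Mat. Zametki 28 (1980), 777–784.

[4] Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, J. Optim. Theory Appl. 148 (2011), 318–335.

[5] Y.V. Malitsky, V.V. Semenov, An extragradient algorithm for monotone variational inequalities, Cybern. Syst. Anal. 50 (2014), 271–277.

[6] J. Yang, H. Liu, The subgradient extragradient method extended to pseudomonotone equilibrium problems and fixed point problems in Hilbert space, Optim. Lett. 14 (2020), 1803–1816.

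[7] A.N. Iusem, B.F. Svaiter, A variant of Korpelevich's method for variational inequalities with a new search strategy, Optimization 42 (1997), 309–321.

[8] A.N. Iusem, M. Nasri, Korpelevich's method for variational inequality problems in Banach spaces, J. Global Optim. 50 (2011), 59–76.

[9] L. Shen, F. Kılınç-Karzan, Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities, arXiv:2604.07662 (2026).

[10] Y. Malitsky, Golden ratio algorithms for variational inequalities, Math. Program. 184 (2020), 383–410.

[11] H. Ou, A. Themelis, P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936 (2026).

[12] D. Vankov, A. Nedić, L. Sankar, Adaptive methods for variational inequalities under relaxed smoothness assumption, arXiv:2402.05691 (2024).

[13] Z. Chu, H. Liu, Y. Huang, Parameter-free adaptive extragradient methods for generalized-smooth variational inequalities, arXiv:2610.14839 (2026).

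[14] Y.I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in: A.G. Kartsatos (Ed.), Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 15–50, Marcel Dekker, New York, 1996.

[15] K. Aoyama, F. Kohsaka, Strongly relatively nonexpansive sequences generated by firmly nonexpansive-like mappings, Fixed Point Theory Appl. 2014 (2014), 95.

[16] Z.B. Xu, G.F. Roach, Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces, J. Math. Anal. Appl. 157 (1991), 189–210.
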